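\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Sample Complexity of Online Learning with a\\ Recursive Least Squares Output Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Separable stochastic approximation (SepSA) fits the $p$ linear parameters of a model by recursive least squares (RLS) and trains the others with gradients backpropagated through the RLS estimate. We ask how much can be gained by changing the second optimizer. We keep RLS without forgetting, and allow any randomized rule that sees, for each fresh sample, the features, the label and one such gradient. The problems are smooth, with bounded, well-conditioned features and any number of nonlinear parameters. The goal is an $\eps$-stationary point whose nonlinear part is bounded or no worse than the initial one. For whitened features and fixed $p\ge2$, the worst-case sample complexity is $\eps^{-9}$ up to logarithmic factors. It is $\eps^{-8}$ if the linear parameters are refitted at the end. Without whitening and for $p\ge3$, the lower bounds rise to $\eps^{-13}$ and $\eps^{-12}$, which we do not match. About $\eps^{-4}$ samples suffice for the same problems when the linear parameters can be set freely. The upper bounds come from an algorithm that extrapolates gradients along the RLS trajectory.
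\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{egression} with a linear output layer leads to the expected risk
\begin{equation}\label{risk}
f(\alpha,\theta)=\tfrac12\,\E\big(y-\alpha^Th(x;\theta)\big)^2,\qquad \alpha\in\R^p,\ \theta\in\R^q,
\end{equation}
where $h$ is a trainable feature map. For fixed $\theta$ this is a linear least squares problem. Variable projection \cite{gp} uses this fact to eliminate $\alpha$, and its stochastic descendants include \texttt{slimTrain} \cite{slim} and closed-form last layer optimization \cite{gal}.

Gan, Su and Chen \cite{sepsa} proposed a particularly light online method, SepSA. Each sample updates $\alpha$ by RLS, and then updates $\theta$ by stochastic gradient descent (SGD) or by another gradient method of the user's choice. For SGD they show that $\E\|\nabla f\|\to0$ under boundedness and smoothness assumptions. They give no global rate, expect $O(1/k)$ behavior in the final phase near a minimum, and leave faster variants to future work. Lyu \cite{lyu} proves rates for related methods that minimize weighted averages of past surrogate losses. We know of no lower bound that accounts for the RLS step.

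The benchmark for general smooth stochastic problems is $\eps^{-4}$ samples to reach gradient norm $\eps$. SGD attains it \cite{gl}, and Arjevani \textit{et al.} \cite{arj} proved it optimal using the chain functions of Carmon \textit{et al.} \cite{car}. Larger exponents occur in bilevel optimization. Kwon \textit{et al.} \cite{kwon} proved a tight bound of $\eps^{-6}$ when gradients are reliable only near the inner solution, so that finite differences amplify the noise. Lower bounds of that order have since been obtained for standard first-order oracles \cite{gu,pan}. These results do not apply to \eqref{risk}, whose inner and outer objectives coincide.

In this paper we keep the RLS step and let the rule for $\theta$ be arbitrary. The rule sees one forward pass and one backward pass per fresh sample, the latter through the RLS estimate. We assume smooth moments and bounded, well-conditioned features. We count a stationary point only if $\theta$ lies in a fixed ball or gives features no worse than the initial ones. Bounds are for fixed $p$ and the worst case over $q$, and a tilde hides powers of $\log(1/\eps)$. The contributions are the following.
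\begin{itemize}
\item For whitened features ($\E hh^T=I$) and $p\ge2$, every rule needs $\tilde\Omega(\eps^{-9})$ samples. It needs $\tilde\Omega(\eps^{-8})$ even if $\alpha$ is refitted for free at the end. With free control of $\alpha$ throughout, $\tilde O(\eps^{-4})$ samples suffice.
\item For general features and $p\ge3$, the two lower bounds become $\tilde\Omega(\eps^{-13})$ and $\tilde\Omega(\eps^{-12})$.
\item An extrapolation rule matches both lower bounds for whitened features. For general features it uses $\tilde O(\eps^{-4p-5})$ and $\tilde O(\eps^{-4p-4})$ samples, respectively.
\end{itemize}

Our construction borrows the chain of hidden directions from \cite{car}, and the placement of noise at the front of the chain from \cite{arj}. Blocks whose hidden direction is weakly revealed by each sample appear in finite-sum lower bounds; see \cite{zhou} and its references. The amplification of noise by differencing is related to \cite{kwon}. The new ingredient is that the memory of RLS itself forces the learner to take differences, over a short range and away from the point where the gradient is needed.

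Section II defines the framework and the extrapolation rule. Section III proves the bounds, and Section IV concludes.

\section{The RLS Framework and an Extrapolation Algorithm}
Write $J=\partial h/\partial\theta\in\R^{p\times q}$ and
\[
A(\theta)=\E\,hh^T,\quad b(\theta)=\E\,yh,\quad \alpha^*(\theta)=A(\theta)^{-1}b(\theta),\quad \psi(\theta)=f(\alpha^*(\theta),\theta).
\]
The problem is \textit{whitened} if $A(\theta)=I$ for all $\theta$. Fix $\alpha_0$ and $B_0\succ0$ independently of the accuracy $\eps$. The RLS recursion \cite[(17)--(18)]{sepsa} is equivalent to
\begin{equation}\label{rls}
B_k^{-1}=B_{k-1}^{-1}+h_kh_k^T,\qquad B_k^{-1}\alpha_k=B_{k-1}^{-1}\alpha_{k-1}+y_kh_k .
\end{equation}

\begin{algorithm}[h]
\caption{RLS framework with an arbitrary rule}
\begin{algorithmic}
\STATE Set $\theta_0=0$.
\FOR{$k=1,2,\dots$}
\STATE Draw an independent sample $(x_k,y_k)$. Let $h_k,J_k$ be the values of $h,J$ at $(x_k;\theta_{k-1})$.
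\STATE Compute $\alpha_k$ by \eqref{rls}.
\STATE Choose $\theta_k$ as a measurable function of $(h_i,y_i,J_i^T\alpha_i)_{i\le k}$ and a random seed.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Remark 1.} The function in the last line is the \textit{rule}. It may depend on $\eps$, $q$ and the constants of the problem class. It can compute $\alpha_k$, $B_k$, the sample loss and the stochastic gradient $(\alpha_k^Th_k-y_k)J_k^T\alpha_k$. So Algorithm 1 includes SepSA with SGD, momentum, AdaGrad or Adam, under any learning rates. It excludes forgetting factors, restarts of RLS, and a second backward pass on the same sample, as used by many variance reduction methods.

We next describe a particular rule. We would like to descend along $\nabla\psi(\theta)=\nabla_\theta f(\alpha^*(\theta),\theta)$. If $\theta$ is held fixed, $\alpha_k$ drifts towards $\alpha^*(\theta)$, but waiting for it multiplies the elapsed time. Instead we observe the start of the drift and extrapolate. Let $r=1$ for whitened problems and $r=p$ otherwise, and put
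\[
L=\log(1/\eps),\qquad S=\lceil L^2/\eps^2\rceil,\qquad n=S^{2r+1}.
\]
A \textit{call} holds $\theta$ fixed for $(r+2)n$ steps. The first $n$ steps give the sample means $\hat A,\hat b$ of $hh^T,yh$. Let $k$ be the time at which they end, and set
\begin{equation}\label{path}
\bar A=\frac{B_k^{-1}}k,\quad \hat\alpha=\hat A^{-1}\hat b,\quad
\alpha(t)=(\bar A+t\hat A)^{-1}(\bar A\alpha_k+t\hat b),\quad
\Delta(t)=\frac{\det(\bar A+t\hat A)}{\det\hat A}.
\end{equation}
For whitened problems use $\bar A=\hat A=I$ and $\Delta(t)=1+t$ instead. With $l=\lceil i/n\rceil-1$, the call returns
\begin{equation}\label{est}
\hat g=\sum_{i=1}^{(r+1)n}\lambda_i\,(\hat\alpha^Th_{k+i}-y_{k+i})\,J_{k+i}^T\alpha_{k+i},\qquad
\lambda_i=\frac{(-1)^{r-l}\binom rl\,\Delta(i/k)}{n\,r!\,(n/k)^r}.
\end{equation}
Below, $L_\psi$ is a Lipschitz constant of $\nabla\psi$ (see Remark 2). Any operation that is undefined returns zero.

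\begin{algorithm}[h]
\caption{Extrapolation rule}
\begin{algorithmic}
\STATE Hold $\theta=0$ for $Sn$ steps.
\REPEAT
\STATE Make $\lceil10L\rceil$ calls. Let $g$ be a result lying within $\eps/12$ of more than half of the results.
\STATE If $\|g\|>\eps/2$, replace $\theta$ by $\theta-g/L_\psi$.
\UNTIL{$\|g\|\le\eps/2$}
\STATE Hold $\theta$ from then on.
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}
\subsection{Assumptions}
The following are required for all $\theta$, with a constant $K$.

ASSUMPTION 1. \textit{The map $h(x;\cdot)$ is $C^1$, the moments $A,b$ can be differentiated under the expectation, and their entries have $K$-Lipschitz gradients.}

ASSUMPTION 2. \textit{$|y|\le K$, $\|h\|\le K$ and $\E\|J\|^2\le K^2$.}

ASSUMPTION 3. \textit{$A(\theta)\succeq I/K$.}

Fix $R>0$. We call $(\alpha,\theta)$ an \textit{$\eps$-solution} if $\|\nabla f(\alpha,\theta)\|\le\eps$ and at least one of the conditions $\psi(\theta)\le\psi(0)$ and $\|\theta\|\le R$ holds. This excludes only distant points at which the features are worse than at the start.

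Constants $c,C>0$ and those in $O(\cdot)$ and $\asymp$ depend only on $p,K,R,\alpha_0,B_0$. We take $\eps$ sufficiently small in terms of these quantities, and $o(1)$ refers to $\eps\to0$.

\textbf{Remark 2.} For bounded $\alpha$, the assumptions give a Lipschitz gradient and bounded gradient variance, as in \cite{sepsa}. Lipschitz continuity over all $\alpha$ would force $A$ to be constant and $b$ to be affine and bounded, so that $f$ would not depend on $\theta$. The entries of $A,b$ have bounded gradients, so $\nabla\psi$ has a Lipschitz constant $L_\psi$ depending only on $p,K$. Also $0\le\psi\le K^2/2$. Finally, $\nabla_\alpha f=A(\alpha-\alpha^*)$, and $\nabla_\theta f$ is Lipschitz in $\alpha$ on bounded sets. Therefore
\begin{equation}\label{equiv}
\|\nabla f(\alpha,\theta)\|\asymp\|\nabla\psi(\theta)\|+\|\alpha-\alpha^*(\theta)\|
\end{equation}
whenever either side is at most $1$.

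\textbf{Lemma 1.} \textit{For any rule, with probability $1-o(1)$, all $0\le k<k'\le\eps^{-4p-6}$ satisfy}
\begin{equation}\label{azuma}
\Big\|\sum_{i=k+1}^{k'}\big(h_ih_i^T-A(\theta_{i-1}),\ y_ih_i-b(\theta_{i-1})\big)\Big\|\le C\sqrt{(k'-k)L}.
\end{equation}
\textit{On this event, for $L^2\le k\le\eps^{-4p-6}$,}
\begin{equation}\label{track}
\alpha_k=\bar\alpha_k+O\big(\sqrt{L/k}\big),\qquad
\bar\alpha_k=\Big(\sum_{i\le k}A(\theta_{i-1})\Big)^{-1}\sum_{i\le k}b(\theta_{i-1}).
\end{equation}
\textit{The same holds if the feature map at each step is chosen from the past, among maps satisfying Assumptions 2 and 3.}

\textit{Proof.} The summands in \eqref{azuma} are bounded martingale differences, so Azuma's inequality and a union bound apply. Then \eqref{track} follows from \eqref{rls} and Assumption 3. $\hfill\blacksquare$

\subsection{A Hard Problem}
Let $p\in\{2,3\}$ and put
\begin{equation}\label{par}
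N=\big\lfloor(\eps L^{p+2})^{-4p}\big\rfloor,\quad T=2\big\lceil(\eps L^{p+1})^{-2}\big\rceil,\quad
\delta=1/T,\quad \kappa=L^{-p},\quad D=N^2 .
\end{equation}
Then $\log N\asymp L$, $\ N\delta^{2p}\le L^{-4p}$ and $\kappa\sqrt\delta\asymp\eps L$.

The idea is as follows. The learner must find $T$ hidden vectors in order, and $\alpha^*$ moves along a curve as they are found. Each hidden vector is mixed with Gaussian masks that cancel at $\alpha^*$ but not at the lagging estimate $\alpha_k$. In the time available for a typical vector, $\alpha_k$ moves by only about $\delta$. Removing the masks takes a difference of order $p-1$ over that range. This raises the cost of one vector from about $T$ samples to about $T^{2p-1}$.

\textit{The chain.} Let $q=TD$ and write $z=\theta/\sqrt\delta=(z_1,\dots,z_T)$ with $z_j\in\R^D$. The problem is indexed by matrices $V_1,\dots,V_T\in\R^{D\times p}$. The first column $v_j$ of $V_j$ is the hidden vector of \textit{level} $j$, and the other columns are its masks. Call $V$ \textit{regular} if $\|V_j\|\le2$ for all $j$. Fix smooth monotone functions such that
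\begin{itemize}
\item $\Lambda(t)=t$ for $t\le1/2$, and $\Lambda(t)=1$ for $t\ge1$;
\item $\Gamma(t)=1$ for $t\le1/8$, and $\Gamma(t)=0$ for $t\ge1/4$;
\item $\Upsilon(t)=0$ on $[0,1/2]$, and $\Upsilon(t+1)=\Upsilon(t)+1$.
\end{itemize}
Let $t_0=d_0=\sum_j(\|z_j\|-2)_+^2$, and for $1\le j\le T$ define
\[
d_j=\Lambda(4\|z_j-v_j\|^2),\qquad t_j=d_0+\dots+d_j,\qquad \pi_j=\Gamma(t_{j-1})-\Gamma(t_j).
\]
The weights $\pi_j\ge0$ have sum at most $1$ and select the first unsolved level. Progress is measured by
\[
s=\frac1{1+\delta t_T},\qquad \hat s=\frac1{1+\delta\Upsilon(t_T)} .
\]
Both lie in $(0,1]$, and $|s-\hat s|\le\delta$.

\textit{The curve.} For $p=3$ and $s\in[0,1]$, let
\[
A_s=\diag(1,1,2-s),\qquad b_s=\tfrac14(1,s,1)^T,\qquad a(s)=A_s^{-1}b_s=\tfrac14\big(1,s,\tfrac1{2-s}\big)^T .
\]
For $p=2$, delete the third coordinate. Put $\gamma_s=(1-b_s^TA_s^{-1}b_s)^{1/2}$, which is at least $0.9$. Let $Q(s)$ be the orthogonal matrix obtained by applying Gram--Schmidt to $a(s),e_2,\dots,e_p$, and set $M(s)=Q(s)\diag(\kappa,1,\dots,1)$.

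\textit{The data.} The input is $x=(\omega,W_1,\dots,W_T)$ with independent components. Here $\omega$ is uniform on $\{\pm1\}^{p+1}$, and each $W_j\in\R^{D\times p}$ has independent $\mathcal N(0,1/D)$ entries. The label is $y=\omega_{p+1}$.

Apply to $\omega$ the reflection that exchanges $e_{p+1}$ with the unit vector $\nu_s=(A_s^{-1/2}b_s,\gamma_s)$, and call the result $(\chi,\phi)\in\R^p\times\R$. This vector is smooth in $s$, has identity second moment, and satisfies $\E\,y(\chi,\phi)=\nu_s$. Since $\phi=\nu_s^T\omega$ and $\|A_s^{-1/2}b_s\|_1\le3/4$, we have $0.15\le|\phi|\le2$. Define
\begin{equation}\label{mu}
\mu=\sum_{j=1}^T\pi_j\Big[(V_j+\delta^{-1/2}W_j)^Tz_j-\tfrac12\|z_j\|^2e_1\Big],\qquad m=\delta M(\hat s)\mu .
\end{equation}
With $\tilde m=\tanh m$ taken entrywise, the features are
\begin{equation}\label{feat}
h=H(\omega;s,m)=\begin{cases}(I+\tilde m\tilde m^T)^{-1/2}(\chi+\phi\tilde m),&p=2,\\[2pt]
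A_s^{1/2}\chi+\phi\tilde m,&p=3.\end{cases}
\end{equation}
The function $H$ and each of its derivatives in $(s,m)$ are bounded, and
\begin{equation}\label{jac}
\partial_mH=\phi I+O(\|m\|^{p-1}).
\end{equation}
Averaging over $\omega$ gives $\E_\omega HH^T=I$ for $p=2$ and $\E_\omega HH^T=A_s+\tilde m\tilde m^T$ for $p=3$. In both cases
\begin{equation}\label{mom}
\E_\omega HH^T=A_s+\rho_1(s,m),\qquad \E_\omega\, yH=b_s+\gamma_sm+\rho_2(s,m),
\end{equation}
where $\rho_i$ and $\partial_s\rho_i$ are $O(\|m\|^2)$, and $\partial_m\rho_i=O(\|m\|)$.

A dot denotes differentiation along a line of unit speed in $z$. A prime denotes differentiation along the same line at unit speed in $\theta$, so it equals $\delta^{-1/2}$ times a dot. First derivatives below are locally Lipschitz, and second derivatives are taken almost everywhere. The constants in Lemmas 2 and 3 are absolute.

\textbf{Lemma 2.} \textit{We have $\sum_j(|\dot\pi_j|+|\ddot\pi_j|)\le C$. Moreover, all $\pi_j$ and their derivatives vanish unless $\max_i\|z_i\|\le5/2$.}

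\textit{Proof.} The function $d_0$ is the squared distance to a convex set, so $\|\nabla_zd_0\|^2=4d_0$ and $|\ddot d_0|\le2$. For $i\ge1$,
\begin{equation}\label{dd}
|\dot d_i|\le C\sqrt{d_i}\,\|\dot z_i\|,\qquad |\ddot d_i|\le C\|\dot z_i\|^2 .
\end{equation}
If $d_0\ge1/4$, every $\Gamma(t_j)$ vanishes with its derivatives. This proves the second claim.

Otherwise let $j_*$ be the first index with $t_{j_*}\ge1/4$, or $T$ if there is none. Only $j\le j_*$ contribute, and $t_{j_*}\le5/4$. By \eqref{dd} and Cauchy--Schwarz, $\sum_{i\le j_*}(d_i+|\dot d_i|+|\ddot d_i|)\le C$. So the sequence $(t_j,\dot t_j,\ddot t_j)_{j\le j_*}$ is bounded and has bounded total variation in $j$. The same then holds for $\Gamma^{(1)}(t_j)\dot t_j$ and for $\Gamma^{(2)}(t_j)\dot t_j^2+\Gamma^{(1)}(t_j)\ddot t_j$. Their total variations are $\sum_j|\dot\pi_j|$ and $\sum_j|\ddot\pi_j|$. $\hfill\blacksquare$

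\textbf{Lemma 3.} \textit{For regular $V$, Assumptions 1--3 hold with an absolute $K$, and the problem is whitened if $p=2$. For every $\theta$,}
\begin{equation}\label{near}
A(\theta)=A_s+O(\delta),\qquad b(\theta)=b_s+O(\delta),\qquad \Pr\{\|m\|>C\delta\}\le CT/D .
\end{equation}

\textit{Proof.} Stack the $W_j$ into $W$ and the vectors $\pi_jz_j$ into $Z$. Then $\mu=\bar\mu+\delta^{-1/2}W^TZ$, where $\bar\mu=\E\mu$. By Lemma 2, $\bar\mu$, $Z$ and their first two dot derivatives are $O(1)$. The random part of $\mu$ and its first two dot derivatives are therefore centered Gaussian vectors with variance $O(T/D)$. This gives the last claim in \eqref{near}.

By \eqref{dd}, $|\dot t_T|\le C\sqrt{t_T}$ and $|\ddot t_T|\le C$. Hence $s',s'',\hat s'=O(1)$ and $\hat s''=O(1+\hat s^2t_T)=O(1/\delta)$. Writing $M=M(\hat s)$, we have
\[
m'=\delta M'\mu+\sqrt\delta M\dot\mu,\qquad m''=\delta M''\mu+2\sqrt\delta M'\dot\mu+M\ddot\mu .
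\]
So $m$, $m'$ and $m''$ have root mean squares $O(\delta)$, $O(\sqrt\delta)$ and $O(1)$. With \eqref{mom}, this proves the rest of \eqref{near}. It also shows that $A$ and $b$ have bounded second derivatives along every line, and hence Lipschitz gradients. Differentiation under the expectation is valid because the derivatives are locally dominated by a polynomial in $\|W\|$.

The bounds on $h$ and $y$ and the inequality $A\succeq I$ are immediate. The only term of $J$ whose mean square is not yet bounded is $(\partial_mH)MW^T\partial_zZ$. Here
\[
\partial_zZ=\diag(\pi_1I_D,\dots,\pi_TI_D)+\big(z_j\nabla_z\pi_j^T\big)_{j\le T}.
\]
The second matrix has rank at most $T$ and operator norm $O(1)$. Thus $\E\|W^T\partial_zZ\|_F^2=(p/D)\|\partial_zZ\|_F^2\le C(D+T)/D\le C$. $\hfill\blacksquare$

\textbf{Lemma 4.} \textit{For regular $V$, every $\eps$-solution $(\alpha,\theta)$ has $t_T\le1/8$ and $\alpha=a(1)+O(\eps)$.}

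\textit{Proof.} By \eqref{near}, $\psi=\gamma_s^2/2+O(\delta)$. The function $\gamma_s$ is strictly decreasing, and $s\ge1/2$ at $\theta=0$. So $\psi(\theta)\le\psi(0)$ implies $s\ge1/4$. If $\|\theta\|\le R$, then $s\ge1/(2+R^2)$. In either case $s\ge c$.

Differentiating \eqref{mom} and using the estimates in the proof of Lemma 3 gives
\[
A'=(\partial_sA_s)s'+O(\delta),\qquad b'=(\partial_sb_s)s'+\gamma_s\sqrt\delta\,M(\hat s)\dot{\bar\mu}+O(\delta).
\]
Insert these into $\psi'=\frac12\alpha^{*T}A'\alpha^*-\alpha^{*T}b'$. The vector $\alpha^*$ is within $O(\delta)$ of both $a(s)$ and $a(\hat s)$. Also $a(\hat s)^TM(\hat s)=\kappa\|a(\hat s)\|e_1^T$ and $s'=-s^2\sqrt\delta\,\dot t_T$. We obtain
\begin{equation}\label{grad}
\nabla\psi=\sqrt\delta\,G+O(\delta),\qquad G=\beta_1\nabla_zt_T-\kappa\beta_2\nabla_z\bar\mu_1,
\end{equation}
where $\beta_1=\frac{s^2}2\partial_s(b_s^TA_s^{-1}b_s)\ge s^3/16$ and $\beta_2=\gamma_s\|a(\hat s)\|\asymp1$.

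Suppose that $t_T>1/8$. Let $j\ge1$ be the first index with $d_j>1/2$, or $T+1$ if there is none. In block $i$, $\nabla_zd_i$ is a nonnegative multiple of $z_i-v_i$. The same block of $\nabla_zd_0$ is a nonnegative multiple of $z_i$ and vanishes unless $\|z_i\|>2\ge\|v_i\|$. It therefore has nonnegative inner product with $z_i-v_i$.

\textit{Case $t_{j-1}>1/8$.} For $1\le i<j$ we have $\|\nabla_zd_i\|^2=16d_i$. Hence
\[
\|\nabla_zt_T\|^2\ge\sum_{0\le i<j}\|\nabla_zd_i\|^2\ge4t_{j-1}>1/2 .
\]
Since $\nabla_z\bar\mu_1=O(1)$ and $\kappa\to0$, it follows that $\|G\|\ge c$.

\textit{Case $t_{j-1}\le1/8$.} Now $j\le T$, $\pi_j=1$, the other weights vanish, and all weights have zero gradient. Thus $-\nabla_{z_j}\bar\mu_1=z_j-v_j$. The component of $G$ along this vector is at least $\kappa\beta_2\|z_j-v_j\|\ge\kappa\beta_2/\sqrt8$.

In both cases $\|\nabla\psi\|\ge c\kappa\sqrt\delta\ge c\eps L$, which contradicts \eqref{equiv}. So $t_T\le1/8$ and $s\ge1-\delta$. The claim about $\alpha$ follows from \eqref{equiv}, \eqref{near} and $\delta\le\eps$. $\hfill\blacksquare$

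\subsection{Lower Bound for Every Rule}
\textbf{Theorem 1.} \textit{Let $p\in\{2,3\}$, let $\eps$ be sufficiently small, and let $N=\lfloor(\eps L^{p+2})^{-4p}\rfloor$. For every rule in Algorithm 1 there is a problem with $q\le\eps^{-8p-2}$, satisfying Assumptions 1--3 with an absolute $K$ and whitened if $p=2$, on which the following hold with probability at least $0.9$.}
\begin{itemize}
\item[(a)] \textit{For all $k\le N$ and all $\alpha$, the pair $(\alpha,\theta_k)$ is not an $\eps$-solution.}
\item[(b)] \textit{For all $k\le cN/\eps$, the iterate $(\alpha_k,\theta_k)$ is not an $\eps$-solution.}
\end{itemize}

\textit{Proof.} Draw the entries of all $V_j$ independently from $\mathcal N(0,1/D)$. Chebyshev's inequality for $\|V_j\|_F^2$ shows that $V$ is regular with probability $1-O(T/D)$. It suffices to prove (a) and (b) with probability $1-o(1)$ over $V$ and the run, since averaging then gives a fixed regular $V$.

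\textit{Step 1: an auxiliary run.} Say that $\theta$ \textit{touches} level $i$ if $\|z_i-v_i\|\le1/2$. For $1\le j\le T+1$, the $j$th \textit{truncated problem} replaces $d_i$ by $1$ for all $i\ge j$. It has $\pi_i\equiv0$ for $i>j$. It agrees with the true problem near any $\theta$ that touches no level $i\ge j$. Lemmas 2 and 3 apply to it with the same proofs.

Put $s^{(j)}=1/(2-(j-1)\delta)$. In the $j$th truncated problem $t_T=t_{j-1}+T-j+1$, and $\pi_j>0$ implies $t_{j-1}<1/4$. Therefore
\begin{equation}\label{front}
s\le s^{(j)},\qquad\text{and}\qquad \hat s=s^{(j)}\ \text{ whenever }\pi_j>0 .
\end{equation}

The auxiliary run uses the same seed and samples as the true run. It keeps a current level $j$, an orthogonal projector $P$ and a matrix $\Sigma$, initially $1$, $I_D$ and $I_p$. Step $k$ is executed on the $j$th truncated problem, at $z=\theta_{k-1}/\sqrt\delta$. An observer who knows the seed and $V_1,\dots,V_{j-1}$ receives two messages.

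The first message consists of $\omega_k$, the matrices $W_{k,i}$ for $i\ne j$, and the vectors $V_j^Tz_j$ and $W_{k,j}^Tz_j$. The range of $P$ is then intersected with $z_j^\perp$. The observer now knows $s,\hat s,\mu,h_k,y_k,\alpha_k$, and hence
\[
c_k=M(\hat s)^T(\partial_mH)^T\alpha_k .
\]
Set $u_k=\sqrt\delta\,c_k/\|c_k\|$ if $\pi_jc_k\ne0$, and $u_k=0$ otherwise.

The second message is $(V_j+\delta^{-1/2}W_{k,j})u_k$. The matrix $\Sigma^{-1}$ is then increased by $u_ku_k^T$. By the chain rule, $J_k^T\alpha_k$ is the sum of terms known from the first message and the vector $\sqrt\delta\,\pi_j(V_j+\delta^{-1/2}W_{k,j})c_k$ in block $j$. So the observer knows everything that the rule sees.

If now $\Sigma_{11}<1/2$, we \textit{release} level $j$: we set $\tau_j=k$, reveal $V_j$, increase $j$ by one, and reset $P$ and $\Sigma$. If all levels are released, the run continues on the true problem. Since $\|u_k\|^2\le\delta$, we always have $\tau_1>T$.

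\textit{Step 2: unreleased levels are not touched.} We claim that, given the observer's information, the following hold for the current level $j$. The matrix $(I-P)V_j$ is known. In an orthonormal basis of the range of $P$, the rows of $V_j$ are independent Gaussian vectors with covariance $\Sigma/D$. Later levels are independent of $V_j$ and have their prior law.

This follows by induction over the messages. If $Pz_j\ne0$ before the update, the first message reveals the row along $Pz_j$ and leaves the other rows unchanged. After the update $Pz_j=0$, so $PW_{k,j}$ is independent of $V$, of $(I-P)W_{k,j}$ and of the first message. If $u_k\ne0$, the $P$-component of the second message thus measures each remaining row against the known vector $u_k$, with independent $\mathcal N(0,1/D)$ noise. Its $(I-P)$-component is independent of those rows and that noise. Gaussian conditioning gives the stated update of $\Sigma^{-1}$.

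Consequently, when $\theta_k$ is chosen, each unreleased $v_i$ is conditionally Gaussian. Its covariance has norm at most $1/D$ and trace at least $(1-N/D)/2\ge0.4$. So $X=\|z_i-v_i\|^2$ has conditional mean $\bar X\ge0.4$ and conditional variance at most $4\bar X/D$. Chebyshev's inequality gives $\Pr\{X\le1/4\}\le C/D$. Hence, with probability $1-O(NT/D)$, none of $\theta_0,\dots,\theta_N$ touches a level that is unreleased when it is chosen. On this event the two runs coincide up to time $N$.

We next show that $\tau_{T/2}>N$. We may assume that $V$ is regular, that Lemma 1 holds for the auxiliary run, and that $\|m\|\le C\delta$ at each of its first $N$ steps. By \eqref{near}, these events have probability $1-o(1)$. Suppose for a contradiction that $\tau_{T/2}\le N$.

\textit{Step 3: a level released quickly while RLS lags.} Let $\bar s_k$ be the average of $s$ over the first $k$ steps. Put
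\[
n_1=\lceil\log_2N\rceil,\qquad n_2=\Big\lfloor\frac{T/2-1}{2n_1}\Big\rfloor,\qquad \eta=1/n_2\asymp L\delta .
\]
Along the levels $1,1+2n_2,\dots,1+2n_1n_2$, the release time cannot more than double every time. So some $i$ with $i+2n_2\le T/2$ has $\tau_{i+2n_2}\le2\tau_i$. Some $j\in(i+n_2,i+2n_2]$ then has $\tau_j-\tau_{j-1}\le\eta\tau_i$.

Put $k_0=\tau_{j-1}$ and $\sigma=\bar s_{k_0}$. Level $j$ is current during the \textit{window} $k_0<k\le\tau_j$, whose length is at most $\eta k_0$. By \eqref{front}, at least half of the first $k_0$ steps have $s\le s^{(i)}$, and the others have $s\le s^{(j)}$. Thus
\begin{equation}\label{lag}
s^{(j)}-\sigma\ge\tfrac12\big(s^{(j)}-s^{(i)}\big)\ge n_2\delta/8\ge c/L .
\end{equation}

\textit{Step 4: a direction that RLS does not explore.} The moments $A_s,b_s$ are affine in $s$. By \eqref{near},
\begin{equation}\label{bar}
\bar\alpha_k=(A_{\bar s_k}+\Xi_k)^{-1}(b_{\bar s_k}+\xi_k)=a(\bar s_k)+O(\delta),
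\end{equation}
where $\Xi_k,\xi_k$ are running averages of terms of size $O(\delta)$. Between time $k_0$ and any time in the window, $\bar s_k$ changes by $O(\eta)$ and $\Xi_k,\xi_k$ change by $O(\delta\eta)$. The middle expression in \eqref{bar} has bounded first and second derivatives in $(\bar s_k,\Xi_k,\xi_k)$. Hence
\begin{equation}\label{incr}
\bar\alpha_k-\bar\alpha_{k_0}=a(\bar s_k)-a(\sigma)+O(\delta\eta).
\end{equation}

Take $\ell_0=4(-\sigma,1)^T$ if $p=2$, and $\ell_0=4(2\sigma-2,-1,(2-\sigma)^2)^T$ if $p=3$. Then $\ell_0^Ta(s)$ equals $s-\sigma$ and $(s-\sigma)^2/(2-s)$, respectively. Let $\ell$ be the projection of $\ell_0$ onto the orthogonal complement of $\bar\alpha_{k_0}$. Since $\ell_0^Ta(\sigma)=0$, \eqref{bar} gives $\ell=\ell_0+O(\delta)$. By \eqref{incr},
\[
\ell^T\bar\alpha_k=\ell^T(\bar\alpha_k-\bar\alpha_{k_0})=\ell_0^Ta(\bar s_k)+O(\delta\eta)=O(\eta^{p-1}).
\]
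With \eqref{track} and \eqref{lag}, this shows that throughout the window
\begin{equation}\label{ell}
|\ell^T\alpha_k|\le C\big(\eta^{p-1}+\sqrt{L/k_0}\big),\qquad\text{whereas}\qquad \ell^Ta(s^{(j)})\ge cL^{1-p}.
\end{equation}

\textit{Step 5: level $j$ cannot have been released.} Let $w=M(s^{(j)})^{-1}\ell$. By \eqref{ell}, $w_1\ge cL^{1-p}/\kappa=cL$, while the other coordinates of $w$ are $O(1)$.

Consider a step in the window with $u_k\ne0$. By \eqref{jac} and \eqref{front},
\[
c_k=M(s^{(j)})^T\big(\phi\,\alpha_k+O(\delta^{p-1})\big).
\]
Since $k>T$, \eqref{track} and \eqref{bar} give $\|\alpha_k\|\ge1/5$. As $|\phi|\ge0.15$, it follows that $\|c_k\|\ge c\kappa$. Moreover $w^Tc_k=\phi\,\ell^T\alpha_k+O(\delta^{p-1})$. Summing over the window and using \eqref{ell} and $k_0\le N$,
\[
\sum_k(w^Tu_k)^2\le\frac{C\delta}{\kappa^2}\,\eta k_0\Big(\eta^{2p-2}+\frac L{k_0}\Big)
\le CL^{2p}\big(L^{2p-1}N\delta^{2p}+L^2\delta^2\big)\le \frac CL .
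\]
At time $\tau_j$, before the reset, $\Sigma^{-1}=I+\sum_ku_ku_k^T$. Cauchy--Schwarz yields
\[
\Sigma_{11}\ge\frac{w_1^2}{w^T\Sigma^{-1}w}\ge\frac{w_1^2}{w_1^2+C}>\frac12 .
\]
This contradicts the release of level $j$. Hence $\tau_{T/2}>N$.

\textit{Step 6: the true run.} By Step 2, no $\theta_k$ with $k\le N$ touches a level $i\ge T/2$. These iterates have $t_T\ge T/2$, and Lemma 4 gives (a).

They also have $s\le2/3$. So in the true run $\bar s_k\le1-N/(3k)$ for all $k>N$. With probability $1-o(1)$, Lemma 1 and \eqref{near} give $\alpha_k=a(\bar s_k)+O(\eps)$ for all $N<k\le N/\eps$. If such an iterate is an $\eps$-solution, Lemma 4 also gives $\alpha_k=a(1)+O(\eps)$. Comparing second coordinates yields $N/(3k)\le C\eps$, which proves (b). $\hfill\blacksquare$

\textbf{Remark 3.} Both lower bounds persist with any larger fixed number of features, with $K$ depending on that number. Append independent random signs to $h$ and include them in the first message. This pads $A$ with an identity block, and pads $b$, $J$ and $\bar\alpha_k$ with zeros. The original coordinates of $\alpha_k$ still satisfy \eqref{track}, so the proof is unchanged.

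\textbf{Remark 4.} The analysis in \cite{sepsa} assumes iterates with bounded second moments. Suppose a rule ensures $\E\|\theta_k\|^2\le\rho^2$ throughout the problem class, for a fixed $\rho$. Take $R=2\rho$. Theorem 1(b) and Markov's inequality give $\E\|\nabla f(\alpha_k,\theta_k)\|\ge\eps/2$ for all $k\le cN/\eps$. Up to logarithms, no bound that is uniform over the class can then decay faster than $k^{-1/13}$ for $p\ge3$, or faster than $k^{-1/9}$ for whitened problems with $p\ge2$. The hard problem depends on the horizon, so this does not address the final-phase rate on a single fixed problem.

\subsection{Upper Bound}
\textbf{Theorem 2.} \textit{Let Assumptions 1--3 hold, let $\eps$ be sufficiently small, and let $r=1$ for whitened problems and $r=p$ otherwise. With probability at least $0.9$, Algorithm 2 has the following properties.}
\begin{itemize}
\item[(a)] \textit{Its loop ends within $(r+3)S^{2r+2}=\tilde O(\eps^{-4r-4})$ steps, at a point with $\psi(\theta)\le\psi(0)$. The last $\hat\alpha$ satisfies $\|\nabla f(\hat\alpha,\theta)\|\le\eps$.}
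\item[(b)] \textit{The iterate $(\alpha_k,\theta_k)$ is an $\eps$-solution at time $k=\lceil LS^{2r+2}/\eps\rceil=\tilde O(\eps^{-4r-5})$.}
\end{itemize}

\textit{Proof.} Consider one of the first $S$ calls, so that $Sn\le k\le(r+3)Sn$ in \eqref{path}. Condition on the past at time $k$, and suppose that \eqref{azuma} has held so far. Then $\bar A,\hat A$ and their inverses are bounded, $\alpha(t)$ is bounded on $[0,1]$, and
\[
\hat\alpha=\alpha^*(\theta)+O\big(\sqrt{L/n}\big),\qquad |\lambda_i|\le CS^r/n .
\]

The vector $\Delta(t)\alpha(t)$ is a polynomial of degree at most $r$ whose coefficient of $t^r$ is $\hat\alpha$. In the whitened case it equals $\alpha_k+t\hat b$. In the general case the claim follows from the adjugate formula for the inverse. Its $r$th finite difference with step $n/k$ is therefore $r!\,(n/k)^r\hat\alpha$ at every point. Averaging this identity over the points $1/k,\dots,n/k$ gives
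\begin{equation}\label{exact}
\sum_i\lambda_i\,\alpha(i/k)=\hat\alpha .
\end{equation}

The matrices $X_i=(\hat\alpha^Th_{k+i}-y_{k+i})J_{k+i}^T$ are conditionally independent and identically distributed. They satisfy $\E\|X_i\|^2\le C$ and $(\E X_i)\hat\alpha=\nabla_\theta f(\hat\alpha,\theta)$. Split \eqref{est} as
\[
\hat g=\sum_i\lambda_iX_i\,\alpha(i/k)+\sum_i\lambda_iX_i\big(\alpha_{k+i}-\alpha(i/k)\big).
\]
By \eqref{exact}, the first sum has mean $\nabla_\theta f(\hat\alpha,\theta)$ and total variance $O(S^{2r}/n)$. Call the call \textit{bad} if \eqref{azuma} held up to time $k$ and either this sum is more than $CS^r/\sqrt n$ from its mean or $\sum_i\|X_i\|>Cn$. For large enough $C$, each call is bad with conditional probability at most $0.1$.

On the event of Lemma 1, comparing \eqref{rls} with \eqref{path} gives $\alpha_{k+i}-\alpha(i/k)=O(\sqrt{L/n})$. On that event, a call that is not bad therefore satisfies
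\[
\|\hat g-\nabla\psi(\theta)\|\le CS^r\sqrt{L/n}=C\sqrt{L/S}\le\eps/24 .
\]
By Azuma's inequality, the probability that at least half of $\lceil10L\rceil$ consecutive calls are bad is at most $\eps^3$. So with probability $1-o(1)$, every pass through the loop within the first $S$ calls has a majority of results within $\eps/24$ of $\nabla\psi(\theta)$. The selected $g$ then exists and satisfies $\|g-\nabla\psi(\theta)\|\le\eps/8$. This selection is the classical confidence-boosting device of \cite{ny}.

If $\|g\|>\eps/2$, then $\|\nabla\psi\|\ge3\eps/8$. By the descent lemma, the step decreases $\psi$ by at least
\[
\frac{\|\nabla\psi\|^2-\|g-\nabla\psi\|^2}{2L_\psi}\ge\frac{\eps^2}{16L_\psi}.
\]
The loop thus ends after $O(L/\eps^2)\le S$ calls, with $\psi(\theta)\le\psi(0)$ and $\|\nabla\psi(\theta)\|\le5\eps/8$. Since $\hat\alpha-\alpha^*(\theta)=o(\eps)$, this proves (a).

At the time stated in (b), all but a fraction $O(\eps/L)$ of the steps have used the final $\theta$. By \eqref{track}, $\alpha_k-\alpha^*(\theta)=o(\eps)$, and (b) follows. $\hfill\blacksquare$

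\textbf{Remark 5.} Suppose the backward pass may use $\hat\alpha$ in place of the RLS estimate. The proof of (a) then applies with $r=0$, $\Delta\equiv1$ and $\alpha(t)\equiv\hat\alpha$. It gives an $\eps$-solution from $3S^2=\tilde O(\eps^{-4})$ samples under the same assumptions, still with one backward pass per sample. The larger exponents in Theorem 1 are thus caused by backpropagating through \eqref{rls}.

\section{Conclusion}
We have bounded what any optimizer of the nonlinear parameters can achieve when it receives one gradient per sample, taken through RLS without forgetting. For whitened features and fixed $p\ge2$, the worst-case complexity of finding an $\eps$-solution is $\tilde\Theta(\eps^{-9})$, or $\tilde\Theta(\eps^{-8})$ with a final refit. Recovering the usual $\eps^{-4}$ bound requires a change to the linear update or to the information extracted from each sample. For general features and $p\ge3$, we have only shown that the exponent lies between $13$ and $4p+5$. Whether it grows with $p$ remains open.

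\begin{thebibliography}{13}
\bibitem{gp} G. H. Golub and V. Pereyra, ``The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate,'' \textit{SIAM J. Numer. Anal.}, vol. 10, 1973.
\bibitem{slim} E. Newman, J. Chung, M. Chung, and L. Ruthotto, ``slimTrain: A stochastic approximation method for training separable deep neural networks,'' \textit{SIAM J. Sci. Comput.}, vol. 44, 2022.
\bibitem{gal} A. Galashov, N. Da Costa, L. Xu, P. Hennig, and A. Gretton, ``Closed-form last layer optimization,'' arXiv:2510.04606.
\bibitem{sepsa} M. Gan, X.-x. Su, and G.-Y. Chen, ``Online learning under a separable stochastic approximation framework,'' arXiv:2305.07484.
\bibitem{lyu} H. Lyu, ``Stochastic regularized majorization-minimization with weakly convex and multi-convex surrogates,'' arXiv:2201.01652.
\bibitem{gl} S. Ghadimi and G. Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \textit{SIAM J. Optim.}, vol. 23, 2013.
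\bibitem{arj} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \textit{Math. Program.}, vol. 199, 2023.
\bibitem{car} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \textit{Math. Program.}, vol. 184, 2020.
\bibitem{kwon} J. Kwon, D. Kwon, and H. Lyu, ``On the complexity of first-order methods in stochastic bilevel optimization,'' arXiv:2402.07101.
\bibitem{gu} Z. Gu, Q. Wu, and J. Yang, ``An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles,'' arXiv:2609.21905.
\bibitem{pan} L. Pan and J. Yang, ``Optimal stochastic bilevel optimization with first-order oracles,'' arXiv:2610.01843.
\bibitem{zhou} Q. Zhou, ``Near-optimal complexity of finding approximate local minima of nonconvex finite sums,'' arXiv:2611.05807.
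\bibitem{ny} A. S. Nemirovsky and D. B. Yudin, \textit{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\end{thebibliography}

\end{document}
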